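# Second-Order Extremal Large Deviations in Controlled I.I.D. Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A controller samples sequentially from finitely many i.i.d. sources in $\mathbb R^d$, and wishes to minimize the probability that the sample mean falls in a convex set. Shimkin showed that the minimum is $e^{-nI+o(n)}$, a rate which a single source attains. We determine the next term. Under two conditions on the covariances of the best sources, for every convex set and in every dimension, the minimum is $\exp\{-nI-\gamma n^{1/3}+o(n^{1/3})\}$. The constant $\gamma$ is given by a finite system of equations for the principal Dirichlet eigenvalues of polytopes. It vanishes exactly when the exponential tilts of the best sources are in convex position. The correction is then at most polynomial, and its exact exponent is found at a sharp corner of the set. A unique best source is shown to be optimal up to a constant factor.

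## 1 Introduction

Cramér's theorem gives the exponential decay rate of $P\{\overline X_n\in\Gamma\}$ for the sample mean of an i.i.d. sequence. For convex $\Gamma$ the remaining factor is polynomial in $n$, as shown by Bahadur and Ranga Rao [2] on the line and by Ney [12] in $\mathbb R^d$. Shimkin [16] studied the controlled problem, in which the source of each sample is chosen in view of the earlier samples. His lower bound for convex sets ([16], Theorem 5.1) shows that the minimal probability $p_n$ over all policies satisfies
$$\log p_n=-nI+o(n), \tag{1.1}$$
where $I$ is the largest Cramér rate of an individual source. This paper identifies the term $o(n)$, which measures the value of feedback.

The conclusion that feedback does not improve the exponent reappears, for testing between two hypotheses, in Hayashi [8] and in Nitinawarat, Atia and Veeravalli [13]. Finer effects of control have been studied in the central limit regime. Gurel-Gurevich, Peres and Zeitouni [7] and Armstrong and Zeitouni [1] found anomalous powers of $n$ for controlled martingales, and Wagner, Shende and Altuğ [17] used control of the variance to improve feedback codes. After a change of measure, those problems correspond to sources which share one exponential tilt. Here the main effect comes from the interaction of different tilts.

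The results are as follows. Each source of rate $I$ determines a supporting half-space of $\Gamma$ and a tilt, which we record together as a point of $\mathbb R^{d+1}$. Let $\Theta$ be the set of these points. The main result, Theorem 5.1, is
$$\log p_n=-nI-\gamma\,n^{1/3}+o(n^{1/3}),\qquad \gamma=\max_{\theta\in\Theta}\eta_\theta .$$
Here $\eta$ is the unique solution of the system $\eta_\theta=3\nu_\theta(\eta)$, and $\nu_\theta(\eta)$ is the principal Dirichlet eigenvalue of an explicit polytope. No regularity of $\partial\Gamma$ is required. We assume that the best sources are nondegenerate, and that those sharing a non-extreme point of $\Theta$ have proportional tilted covariances. Without these assumptions we still reduce the error in (1.1) to $O(n^{1/3})$, which is the best possible order.

The constant $\gamma$ vanishes if and only if every point of $\Theta$ is a vertex of its convex hull. The error in (1.1) is then $O(\log n)$. At a sharp corner of $\Gamma$ we find its exact coefficient, which depends on the normal cones of the hull. If the best source is unique, feedback gains at most a constant factor, for every convex set. An application to hypothesis testing follows these results.

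The scale $n^{1/3}$ arises from a familiar balance. Confining a walk for $n$ steps to a region of width $L$ costs a factor $e^{-cn/L^2}$ (Mogul'skii [11]), while leaving the region will cost a factor $e^{-cL}$. This balance, and barriers of width $t^{1/3}$, occur for branching processes in Kesten [9] and Fang and Zeitouni [6]. An $n^{1/3}$ correction for walks above a curved floor is obtained in Ott and Velenik [14]. As in [1], we compare with sub- and supersolutions of the dynamic programming equation. The main work is to construct a subsolution which is valid for all the tilts at once.

Throughout, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product, and $\Gamma^o$, $\overline\Gamma$ are the interior and closure of $\Gamma$. For $x\in\mathbb R^d$ we put $\tilde x=(x,1)\in\mathbb R^{d+1}$. Positive constants $c,C$ never depend on the horizon or on the policy.

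## 2 The Controlled Model

We use the model of [16]. There is a set $\mathcal U$ of $J<\infty$ actions, and a distribution $P_u$ on $\mathbb R^d$ for each $u\in\mathcal U$. A policy $\pi$ selects $u_k$ as a measurable, possibly randomized, function of the past actions and samples. Given the past and $u_k$, the sample $X_k$ has law $P_{u_k}$. We write $\mathbb P^\pi$ and $E^\pi$ for the resulting law and expectation, and $\mathbb P^u$ when the action $u$ is always used. Let
$$S_n=X_1+\dots+X_n,\qquad \overline X_n=S_n/n,\qquad \tilde S_n=(S_n,n).$$
Let $\Lambda_u(\lambda)=\log E_ue^{\langle\lambda,X\rangle}$, and let $\Lambda_u^*$ be its Legendre transform. The standing assumption of [16] is kept.

**Assumption A.** Each $\Lambda_u$ is finite on $\mathbb R^d$.

Fix a convex Borel set $\Gamma$, and define
$$p_n=\inf_\pi\mathbb P^\pi\{\overline X_n\in\Gamma\},\qquad I_u=\inf_{\Gamma^o}\Lambda_u^*,\qquad I=\max_uI_u,\qquad \rho=e^{-I}.$$
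We suppose that $I<\infty$, since otherwise the lower bound of [16] is vacuous. An action $u$ is called *optimal* if $I_u=I$.

## 3 Preliminaries

This section collects the facts needed about changes of measure, and then defines $\gamma$. The first lemma gives the dominating points of [12].

**Lemma 3.1** *For each $u$ there is $\lambda_u$ such that $y_u=\nabla\Lambda_u(\lambda_u)$ belongs to $\overline\Gamma$, and*
$$\Lambda_u^*(y_u)=I_u,\qquad \langle\lambda_u,x-y_u\rangle\ge0\quad(x\in\Gamma).$$
*It is unique if $P_u$ is not concentrated on a hyperplane. There are also points $z_u\in\Gamma^o$, in the range of $\nabla\Lambda_u$, with $\Lambda_u^*(z_u)$ arbitrarily close to $I_u$.*

**Proof:** Since $I_u<\infty$, the set $\Gamma^o$ contains a point $z$ of the relative interior of $\operatorname{dom}\Lambda_u^*$. The level sets of $\Lambda_u^*$ are compact, so it has a minimizer $y_u$ on $\overline\Gamma$. The segment $(y_u,z]$ lies in $\Gamma^o$ and in that relative interior, and $\Lambda_u^*$ tends to $\Lambda_u^*(y_u)$ along it. Hence $\Lambda_u^*(y_u)=I_u$.

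Now $\lambda\in\partial\Lambda_u^*(x)$ is equivalent to $x=\nabla\Lambda_u(\lambda)$, so the segment supplies the points $z_u$. The optimality condition at $y_u$ ([15], Theorem 27.4) supplies $\lambda_u$. Two solutions satisfy $\langle\lambda-\lambda',y-y'\rangle\le0$, which forces $\lambda=\lambda'$ when $\Lambda_u$ is strictly convex. $\square$

Introduce the open convex cone $\mathcal K=\{s\tilde x:s>0,\ x\in\Gamma^o\}$ and the *lifted tilts*
$$\theta_u=(\lambda_u,-\langle\lambda_u,y_u\rangle)\in\mathbb R^{d+1}.$$
Then $\overline X_n\in\Gamma^o$ means $\tilde S_n\in\mathcal K$, and
$$\langle\theta_u,\cdot\rangle\ge0\ \text{ on }\overline{\mathcal K},\qquad \langle\theta_u,\tilde y_u\rangle=0,\qquad E_ue^{\langle\theta_u,\tilde X\rangle}=e^{-I_u}. \tag{3.1}$$
In particular $p_n\le\rho^n$. Let $\hat P_u$ be the law $P_u$ exponentially tilted by $\lambda_u$. Its mean is $y_u$, and its covariance is denoted by $\Sigma_u$.

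We shall sometimes realize the process as is usual for bandit problems. Each source has its own i.i.d. sequence, with partial sums $S^u_j$, and the policy reads these sequences in order. If $u$ is used $N_u$ times, then $S_n=\sum_uS^u_{N_u}$. Tilt the $u$-th sequence by any vector $\mu_u$, and let $x_u=\nabla\Lambda_u(\mu_u)$. Writing $\hat E$ for the tilted expectation, we have
$$\mathbb P^\pi\{\overline X_n\in\Gamma\}=\hat E\Big[\mathbf 1\{\overline X_n\in\Gamma\}\prod_uL^u_{N_u}\Big],\qquad L^u_j=e^{-j\Lambda_u^*(x_u)-\langle\mu_u,S^u_j-jx_u\rangle}. \tag{3.2}$$
By the strong law, for every $\epsilon>0$ and all large $C$, the event
$$|S^u_j-jx_u|\le C+\epsilon j\quad\text{for all }j\ge0 \tag{3.3}$$
has tilted probability at least $1/2$.

**Lemma 3.2** *For every $R$ there are $m$ and $c>0$ such that, under any policy, the ball of radius $R$ about $\tilde S_m$ lies in $\mathcal K$ with probability at least $c$.*

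**Proof:** Take $x_u=z_u$. Let $2\epsilon$ be smaller than the distance from $\operatorname{conv}\{\tilde z_u\}$ to the complement of $\mathcal K$. Choose $C$ as in (3.3), and $m$ with $\epsilon m\ge JC+R$. The event that the inequalities (3.3) hold for all $u$ and all $j\le m$ has positive tilted probability, hence positive probability. On this event $\tilde S_m$ is within $JC+\epsilon m$ of $m\operatorname{conv}\{\tilde z_u\}$, whatever the policy. $\square$

The definition of $\gamma$ requires the following.

**Assumption B.** If $u$ is optimal, then $P_u$ is not concentrated on a hyperplane.

Let $\Theta=\{\theta_u:u\text{ optimal}\}$. For $\theta\in\Theta$, let $u(\theta)$ maximize $\operatorname{tr}\Sigma_u$ among the optimal actions with $\theta_u=\theta$. Let $\Theta_\theta$ consist of the other points of $\Theta$ in the smallest face of $\operatorname{conv}\Theta$ which contains $\theta$. Put
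$$W_\theta=\operatorname{span}\{\theta'-\theta:\theta'\in\Theta_\theta\},$$
and let $\mathrm{pr}_\theta$ be the orthogonal projection on $W_\theta$. We call $\theta$ a *vertex* if $\Theta_\theta$ is empty. If all its points are vertices, $\Theta$ is *in convex position*.

Let $u$ be optimal with $\theta_u=\theta$. By (3.1), the functional $\langle\cdot,\tilde y_u\rangle$ is nonnegative on $\Theta$ and vanishes at $\theta$. It therefore vanishes on $\Theta_\theta$, so that
$$\tilde y_u\perp W_\theta. \tag{3.4}$$
Consequently $\mathrm{pr}_\theta\tilde X$ is centered under $\hat P_u$. It is also nondegenerate in $W_\theta$, because (3.4) excludes nonzero vectors $(0,s)$ from $W_\theta$. Let $\mathcal L_\theta$ be the generator of the Brownian motion in $W_\theta$ whose covariance is that of $\mathrm{pr}_\theta\tilde X$ under $\hat P_{u(\theta)}$.

For a non-vertex $\theta$ and $\eta\in\mathbb R^\Theta$, define the *cell*
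$$C_\theta(\eta)=\{x\in W_\theta:\ \langle\theta-\theta',x\rangle<\eta_\theta-\eta_{\theta'}\ \text{ for all }\theta'\in\Theta_\theta\}.$$
It is bounded, since $\theta$ is in the relative interior of its face. Let $\nu_\theta(\eta)$ be the principal Dirichlet eigenvalue of $-\mathcal L_\theta$ in this cell, with value $+\infty$ if the cell is empty. For a vertex, set $\nu_\theta\equiv0$.

**Lemma 3.3** *The system*
$$\eta_\theta=3\nu_\theta(\eta),\qquad\theta\in\Theta, \tag{3.5}$$
*has a unique solution in $\mathbb R^\Theta$. The solution is zero at the vertices and positive elsewhere.*

**Proof:** Let $\theta$ be a non-vertex. Then $\nu_\theta$ is positive, nonincreasing in $\eta_\theta$, nondecreasing in the other coordinates, and homogeneous of degree $-2$. It is also continuous with values in $(0,\infty]$. Indeed, near a nonempty cell the perturbed cells lie between dilates of it whose ratios tend to 1. Near an empty cell they lie in slabs whose widths tend to 0.

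Call $\eta$ a subsolution if $\eta\le3\nu(\eta)$, and a supersolution if $\eta\ge3\nu(\eta)$. Every subsolution $\eta$ lies below every supersolution $\eta'$. Otherwise $\eta-\eta'$ has a positive maximum at some $\theta$, which cannot be a vertex. Then $C_\theta(\eta)\supset C_\theta(\eta')$, and
$$\eta_\theta\le3\nu_\theta(\eta)\le3\nu_\theta(\eta')\le\eta'_\theta,$$
a contradiction. This proves uniqueness.

Zero is a subsolution. If $M>\max|\theta|^2$ and $\eta'_\theta=s(M-|\theta|^2)$, then $C_\theta(\eta')$ contains $\mathrm{pr}_\theta(-2s\theta)$. By homogeneity, $\eta'$ is a supersolution for large $s$. The coordinatewise supremum of all subsolutions is therefore finite. It is a subsolution, by monotonicity and continuity. A strict inequality at some $\theta$ would allow that coordinate to be increased, so the supremum solves (3.5). $\square$

From now on $\eta$ denotes this solution, and
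$$\gamma=\max_{\theta\in\Theta}\eta_\theta .$$
Thus $\gamma=0$ exactly when $\Theta$ is in convex position.

## 4 Second-Order Asymptotics – Upper Bound

We first construct a policy. With Section 7 in mind, we bound the quantity
$$\bar p_n=\inf_\pi E^\pi\exp\Big\{\min_{\theta\in\Theta}\langle\theta,\tilde S_n\rangle\Big\},$$
which is at least $p_n$ by (3.1).

**Theorem 4.1** *Under Assumptions A and B,*
$$\limsup_{n\to\infty}n^{-1/3}(\log\bar p_n+nI)\le-\gamma .$$

**Proof:** Fix $\kappa\in(0,1)$. For a vertex $\theta$, put $\psi_\theta\equiv1$. For a non-vertex, some translate of $C_\theta(\eta)$ contains the closure of $(1-\kappa)C_\theta(\eta)$. Take the positive principal eigenfunction of this translate, and join it to the constant 1 by a smooth cutoff. This gives a smooth positive function $\psi_\theta$ on $W_\theta$, constant outside a compact set, such that
$$\mathcal L_\theta\psi_\theta=-\tfrac13\eta_\theta\psi_\theta \tag{4.1}$$
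in a bounded neighborhood of the closure of $(1-\kappa)C_\theta(\eta)$. Define
$$f_t(z)=\min_{\theta\in\Theta}\ \exp\{\langle\theta,z\rangle-(1-\kappa)\eta_\theta t^{1/3}\}\,\psi_\theta(t^{-1/3}\mathrm{pr}_\theta z).$$
We claim that there is $t_0$ such that, if $t>t_0$ and $\theta$ attains this minimum, then
$$E_{u(\theta)}f_{t-1}(z+\tilde X)\le\rho f_t(z). \tag{4.2}$$

Bound $f_{t-1}$ above by its $\theta$-term. For a vertex, (4.2) then follows from (3.1). For a non-vertex, put $x=t^{-1/3}\mathrm{pr}_\theta z$. The functions $\log\psi_{\theta'}$ are bounded, so minimality of $\theta$ gives
$$\langle\theta-\theta',x\rangle\le(1-\kappa)(\eta_\theta-\eta_{\theta'})+O(t^{-1/3}),\qquad\theta'\in\Theta_\theta .$$
For large $t$, therefore, $x$ lies in the bounded set where (4.1) holds. Under $\hat P_{u(\theta)}$ the vector $\mathrm{pr}_\theta\tilde X$ is centered, and Taylor's formula yields
$$\hat E\,\psi_\theta\big((t-1)^{-1/3}\mathrm{pr}_\theta(z+\tilde X)\big)=\psi_\theta(x)\big(1-\tfrac13\eta_\theta t^{-2/3}+O(t^{-1})\big).$$
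Since $t^{1/3}-(t-1)^{1/3}=\frac13t^{-2/3}+O(t^{-5/3})$, the left side of (4.2) is at most
$$\rho f_t(z)\big(1-\tfrac13\kappa\eta_\theta t^{-2/3}+O(t^{-1})\big).$$
The error is uniform in $z$, and $\eta_\theta>0$. The claim follows.

Now use the following policy. When $t>t_0$ steps remain, choose $u(\theta)$ for a minimizer $\theta$ in $f_t(\tilde S_{n-t})$. In the last $t_0$ steps, repeat $u(\theta)$ for a minimizer of $\langle\theta,\tilde S_{n-t_0}\rangle$. At time $n-t_0$, the conditional expected payoff is at most $C\rho^{t_0}f_{t_0}(\tilde S_{n-t_0})$. Iterating (4.2) gives
$$\bar p_n\le C\rho^nf_n(0)\le C'\rho^ne^{-(1-\kappa)\gamma n^{1/3}}.$$
Since $\kappa$ is arbitrary, the theorem is proved. $\square$

**Remarks:**

1. Up to bounded terms, the policy selects the source which minimizes the index $\langle\theta,\tilde S_{n-t}\rangle-(1-\kappa)\eta_\theta t^{1/3}$.

2. Repeating one optimal action gives probability at least $cn^{-d/2}\rho^n$, by [12]. Theorem 4.1 therefore exhibits a stretched exponential gain whenever $\gamma>0$.

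## 5 Second-Order Asymptotics – Lower Bounds

We now show that no policy improves on the constant $\gamma$. One further assumption is used. It holds automatically if $d=1$, if the optimal actions have distinct lifted tilts, or if $\Theta$ is in convex position.

**Assumption C.** If $u,v$ are optimal and $\theta_u=\theta_v$ is not a vertex, then $\Sigma_u$ and $\Sigma_v$ are proportional.

**Theorem 5.1** *Let $\Gamma\subset\mathbb R^d$ be convex, with $I<\infty$. Under Assumptions A, B and C,*
$$\inf_\pi\mathbb P^\pi\{\overline X_n\in\Gamma\}=\exp\{-nI-\gamma n^{1/3}+o(n^{1/3})\},$$
*where $\gamma$ is the largest coordinate of the solution of (3.5).*

The proof rests on a general lower bound, Proposition 5.1, which is used again in Section 6. We prepare for it by modifying the increments.

Since $\mathcal K+\overline{\mathcal K}=\mathcal K$, subtracting elements of $\overline{\mathcal K}$ from the increments can only make it harder to end in $\mathcal K$. We work with increments $Z_u=\tilde X-\zeta_u$, where $X\sim P_u$ and $\zeta_u\in\overline{\mathcal K}$ is bounded and independent of $X$. They are required to take values in a subspace $V\supset\Theta$ of $\mathbb R^{d+1}$, and to satisfy the following.

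**(R)** On $V$, the function $M_u(q)=Ee^{\langle q,Z_u\rangle}$ tends to infinity with $|q|$. It exceeds $\rho$, except when $u$ is optimal and $q=\theta_u$, in which case it equals $\rho$.

This can always be arranged with $V=\mathbb R^{d+1}$. For optimal $u$, take $\zeta_u=\xi\tilde y_u$, where $\xi$ is uniform on $\{0,2\}$. Then
$$M_u(\lambda,s)=e^{\Lambda_u(\lambda)-\langle\lambda,y_u\rangle}\cosh(\langle\lambda,y_u\rangle+s).$$
By Assumption B this convex function has the unique minimizer $\theta_u$, and hence tends to infinity. For any other $u$, choose $z_u\in\Gamma^o$ with $\Lambda_u^*(z_u)<I$, and take $\zeta_u=\tilde z_u+U$, with $U$ uniform on a small centered ball of $V$. Then $M_u(q)\ge e^{-\Lambda_u^*(z_u)}Ee^{-\langle q,U\rangle}$, which gives (R).

For optimal $u$, the law of $Z_u$ tilted by $\theta_u$ is centered and nondegenerate in $V$. Let $\mathcal G_u$ be the generator of the Brownian motion with the same covariance.

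Fix $A\ge1$. A *frame* $\mathfrak f$ consists of a scale $r>0$, anchors $a_\theta\in V$ and heights $h_\theta\in\mathbb R$, for $\theta\in\Theta$, such that
$$|a_\theta|\le Ar,\qquad |h_\theta-h_{\theta'}|\le Ar,\qquad \langle\theta',a_\theta\rangle-h_{\theta'}\ge\langle\theta,a_\theta\rangle-h_\theta+r/A\quad(\theta'\ne\theta).$$
The next lemma attaches a barrier function to each frame. The barrier satisfies the subsolution inequality for each action, except near the anchor of that action. There the anchor can be moved along with the walk.

**Lemma 5.1** *Assume (R), and let $0<\epsilon\le1/(8A^2)$. There are constants $r_*,\delta',C$, and lower semicontinuous functions $g_{\mathfrak f}\ge0$ on $V$, indexed by the frames of scale $r\ge r_*$, with the following properties.*

*(i) With $\bar h=\max_\theta h_\theta$,*
$$g_{\mathfrak f}(z)\le e^{Cr-\bar h}\mathbf 1\{|z|<11Ar\},\qquad g_{\mathfrak f}(0)\ge e^{-\bar h-\epsilon Ar-C}.$$

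*(ii) For every $\mathfrak f$, $z$ and $u$, at least one of the following holds, where $\mathfrak f'$ ranges over frames of scale at least $r_*$.*

*(a) $Eg_{\mathfrak f'}(z+Z_u)\ge\rho g_{\mathfrak f}(z)$ whenever all parameters of $\mathfrak f'$ are within $\delta'$ of those of $\mathfrak f$.*

*(b) The action $u$ is optimal and, with $\theta=\theta_u$,*
$$g_{\mathfrak f'}(z+v)=e^{\langle\theta,v\rangle+h_\theta-h'_\theta}g_{\mathfrak f}(z)\quad\text{whenever }a'_\theta=a_\theta+v .$$

**Proof:** Let $T=1+\max|\theta|$. Choose $\omega\ge2T$ such that $M_u(q)\ge e^2+4$ for all $u$ and all $|q|\ge\omega/2$. Call a pair $(u,q)$ *critical* if $u$ is optimal and $|q-\theta_u|<\epsilon/2$. Truncated moment generating functions converge uniformly on compact sets. By (R), there are therefore $\delta\in(0,\frac12)$ and $B$ such that, for $|q|\le\omega$,
$$E[e^{\langle q,Z_u\rangle};\,|Z_u|\le B]\ge e^{2\delta}\rho\quad\text{if $(u,q)$ is not critical}, \tag{5.1}$$
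$$E[e^{\langle q,Z_u\rangle};\,|Z_u|\le B,\ \langle q,Z_u\rangle\ge2]\ge3\ge e^{2\delta}\rho\quad\text{if }|q|\ge\omega/2. \tag{5.2}$$

Given a frame, define
$$\ell_\theta(z)=\langle\theta,z\rangle-h_\theta-\epsilon|z-a_\theta|,\qquad \ell_\infty(z)=\omega(3Ar-|z|)-\bar h,$$
and let $w$ be the minimum of all these functions. It is concave and $\omega$-Lipschitz. We identify the minimum in two regions.

For $|z|\ge9Ar$ we have $\ell_\infty+\bar h\le-T|z|-3Ar\le\ell_\theta+\bar h$. Hence $w=\ell_\infty$ there.

For $|z|\le2Ar$ we have $\ell_\theta+\bar h\le2TAr\le\ell_\infty+\bar h$. Moreover, for $\theta'\ne\theta$ the difference $\ell_{\theta'}-\ell_\theta$ is $2T$-Lipschitz, and at $a_\theta$ it is at least $r/A-2\epsilon Ar\ge3r/(4A)$. Hence
$$w(z)=\ell_\theta(z)\quad\text{if }|z-a_\theta|\le r/(8AT). \tag{5.3}$$

Let $k$ be a smooth radial probability density on the unit ball of $V$, rescaled to radius $R$. Put $\bar w=w*k$. Then $\bar w$ is concave, $|\nabla\bar w|\le\omega$, $|\bar w-w|\le\omega R$, and its Hessian is $O(\omega/R)$. Fix $R$, independently of the frame, so large that
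$$\bar w(z+v)\ge\bar w(z)+\langle\nabla\bar w(z),v\rangle-\delta\qquad(|v|\le B). \tag{5.4}$$
Define
$$g_{\mathfrak f}(z)=e^{\bar w(z)}\mathbf 1\{|z|<11Ar\}.$$
Property (i) is immediate. Let $\delta'=\delta/(11A\omega)$. Changing the parameters by at most $\delta'$ changes $\bar w$ by at most $\delta$, and changes $11Ar$ by at most $1/\omega$. The constant $r_*$ is taken large compared with all the preceding constants.

To prove (ii), we may suppose that $|z|<11Ar$. Put $q=\nabla\bar w(z)$. There are three cases.

*Case 1: $|z|>10Ar$.* Near $z$ we have $w=\ell_\infty$. Thus $q$ points towards the origin and $|q|\ge\omega/2$. If $|v|\le B$ and $\langle q,v\rangle\ge2$, then
$$|z+v|\le|z|-2/\omega+B^2/(2|z|)\le|z|-1/\omega<11Ar'.$$
Now (5.2) and (5.4) give (a).

*Case 2: $|z|\le10Ar$ and $(u,q)$ is not critical.* Here $|z+v|<11Ar'$ for all $|v|\le B$, so (5.1) and (5.4) give (a).

*Case 3: $|z|\le10Ar$ and $(u,q)$ is critical.* Let $\theta=\theta_u$. Concavity, the inequality $w\le\ell_\theta$, and (5.3) give
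$$\tfrac\epsilon2|z-a_\theta|\ge\langle q-\theta,a_\theta-z\rangle\ge\bar w(a_\theta)-\bar w(z)-\langle\theta,a_\theta-z\rangle\ge\epsilon|z-a_\theta|-2\omega R .$$
Thus $|z-a_\theta|\le4\omega R/\epsilon$. For large $r_*$, (5.3) then implies
$$g_{\mathfrak f}(z)=\exp\{\langle\theta,z\rangle-h_\theta-\epsilon(|\cdot|*k)(z-a_\theta)\}.$$
If $a'_\theta=a_\theta+v$, then $z+v-a'_\theta=z-a_\theta$, so the same formula applies to $g_{\mathfrak f'}(z+v)$. This gives (b). $\square$

We next give weights to the anchors, to account for the cost of keeping them in prescribed regions. A *profile* is a smooth function $\phi$, bounded together with all its derivatives and positive somewhere, whose *carrier* $\{\phi\ge0\}$ is compact.

Fix $A\ge1$ and $c_0>0$. For each $\theta$, fix finitely many profiles on $V$ with a common carrier $Q_\theta$. A *schedule* of length $N$ specifies, for $0\le t\le N$, a scale $r_t$, heights $h_\theta(t)\ge0$, and profiles $\phi_{\theta,t}$ from these families. Put
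$$b_t=r_t^2-r_{t-1}^2,\qquad \beta_{\theta,t}=r_t^2\,(h_\theta(t)-h_\theta(t-1)).$$
The following are required.

**(S1)** $|b_t|\le1$, $0\le\beta_{\theta,t}\le A$, and $\phi_{\theta,t}\le\phi_{\theta,t-1}$ on $Q_\theta$.

**(S2)** For every $x=(x_\theta)\in\prod_\theta Q_\theta$, the scale $r_t$, anchors $r_tx_\theta$ and heights $h_\theta(t)$ form a frame, denoted by $\mathfrak f(t,x)$.

**(S3)** If $u$ is optimal, $\theta=\theta_u$, $t\ge1$ and $\phi=\phi_{\theta,t}$, then
$$\mathcal G_u\phi(x)+\tfrac12b_t\langle x,\nabla\phi(x)\rangle+\beta_{\theta,t}\phi(x)\ge c_0\qquad(x\in Q_\theta).$$

**Proposition 5.1** *Assume (R), and let $0<\epsilon\le1/(8A^2)$. There is $r^*$ such that every schedule with $\min_tr_t\ge r^*$ satisfies*
$$p_{N+m}\ge c\,\rho^N\exp\{-\max_\theta h_\theta(N)-\epsilon Ar_N\}.$$
*The constants $m$ and $c>0$ depend on the schedule only through $r_0$.*

**Proof:** Define the lower semicontinuous functions
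$$F_t(z)=\sup_{x\in\prod Q_\theta}\ g_{\mathfrak f(t,x)}(z)\prod_\theta\phi_{\theta,t}(x_\theta).$$
We claim that, for every action $u$ and every $z\in V$,
$$EF_{t-1}(z+Z_u)\ge\rho F_t(z). \tag{5.5}$$
Fix $x$, and apply Lemma 5.1(ii) to $\mathfrak f(t,x)$. It suffices to bound the left side of (5.5) below by $\rho$ times the term of $F_t(z)$ indexed by $x$.

In case (a), use the same $x$ at time $t-1$. By (S1), the parameters of the frame change by $O(1/r^*)$ and the weight does not decrease. The required bound follows for large $r^*$.

In case (b), write $\theta=\theta_u$, $\phi=\phi_{\theta,t}$ and $\beta=\beta_{\theta,t}$. Replace only the coordinate $x_\theta$, by
$$x'_\theta=(r_tx_\theta+Z_u)/r_{t-1}.$$
Then
$$F_{t-1}(z+Z_u)\ge e^{\langle\theta,Z_u\rangle+\beta/r_t^2}\,\phi(x'_\theta)\ g_{\mathfrak f(t,x)}(z)\prod_{\theta'\ne\theta}\phi_{\theta',t}(x_{\theta'}).$$
If $x'_\theta\in Q_\theta$, this follows from (b) and (S1). Otherwise the right side is nonpositive. The tilted law of $Z_u$ is centered, so Taylor's formula and (S3) give, for large $r^*$,
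$$\begin{aligned}\rho^{-1}E[e^{\langle\theta,Z_u\rangle}\phi(x'_\theta)]&=\phi(x_\theta)+r_t^{-2}\big(\mathcal G_u\phi(x_\theta)+\tfrac12b_t\langle x_\theta,\nabla\phi(x_\theta)\rangle\big)+O(r_t^{-3})\\&\ge(1-\beta r_t^{-2})\phi(x_\theta)+c_0r_t^{-2}-O(r_t^{-3})\\&\ge e^{-\beta/r_t^2}\phi(x_\theta).\end{aligned}$$
This proves (5.5).

Run any policy, draw the variables $\zeta_u$ afresh at each step, and let $Y_N$ be the sum of the first $N$ modified increments. Iterating (5.5) gives $EF_0(Y_N)\ge\rho^NF_N(0)$. By Lemma 5.1(i),
$$\mathbb P\{|Y_N|<11Ar_0\}\ge c\,\rho^N\exp\{-\max_\theta h_\theta(N)-\epsilon Ar_N\}.$$
Condition on the first $N$ steps, and apply Lemma 3.2 with radius $11Ar_0$. On the event just bounded, $Y_N+\tilde S_{N+m}-\tilde S_N\in\mathcal K$ with conditional probability bounded below. Since $\tilde S_N-Y_N\in\overline{\mathcal K}$, this implies $\tilde S_{N+m}\in\mathcal K$. $\square$

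It remains to construct the profiles.

**Lemma 5.2**

*(i) Let $\mathcal L$ be the generator of a nondegenerate Brownian motion plus a smooth drift. Let $\Omega$ be a smooth bounded domain in which $-\mathcal L$ has principal Dirichlet eigenvalue $\nu<\beta$. There is $\Phi\in C^\infty(\overline\Omega)$, positive in $\Omega$ and zero on $\partial\Omega$, with $(\mathcal L+\beta)\Phi>0$ on $\overline\Omega$. There is also a profile $\phi$, with carrier in $\Omega$, such that $(\mathcal L+\beta)\phi>0$ on its carrier.*

*(ii) Suppose that Assumptions B and C hold, and use the increments constructed above with $V=\mathbb R^{d+1}$. Let $\beta>\nu_\theta(\eta)$. There is a profile $\phi$ whose carrier lies in*
$$\{z:\ \langle\theta,z\rangle-\eta_\theta<\langle\theta',z\rangle-\eta_{\theta'}\ \text{ for all }\theta'\in\Theta\setminus\{\theta\}\}, \tag{5.6}$$
*such that $(\mathcal G_u+\beta)\phi>0$ on the carrier for every optimal $u$ with $\theta_u=\theta$.*

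**Proof:** (i) Let $\phi_0$ be the positive eigenfunction and $\Sigma$ the covariance. For $\Phi=\phi_0+s\phi_0^2$,
$$(\mathcal L+\beta)\Phi=(\beta-\nu)\phi_0+s(\beta-2\nu)\phi_0^2+s\langle\nabla\phi_0,\Sigma\nabla\phi_0\rangle .$$
By Hopf's lemma, $\nabla\phi_0\ne0$ on $\partial\Omega$. The expression is thus positive on $\overline\Omega$ for small $s>0$. For the profile, take $\phi=\chi\Phi-s'$ with $s'>0$ small. Here $0\le\chi\le1$ is a smooth cutoff, compactly supported in $\Omega$ and equal to 1 near $\{\Phi\ge s'\}$.

(ii) Write $W=W_\theta$, and suppose first that $\theta$ is not a vertex. By Assumption C, $\Sigma_u=c_u\Sigma_{u(\theta)}$ with $0<c_u\le1$. Let $G_u$ be the tilted covariance matrix of $Z_u$, and let $G=G_{u(\theta)}$. For $v=(v_1,v_2)\in W$, (3.4) gives
$$G_uv=(\Sigma_uv_1,0)=c_uGv .$$
Use the coordinates $(x,x')$, where $x=\mathrm{pr}_\theta z$ and $x'$ is the component of $z$ in $W^\perp$ along $GW$. The last identity shows that these two components of $Z_u$ are uncorrelated. Therefore
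$$\mathcal G_u=c_u\mathcal L_\theta+\mathcal G'_u,$$
where $\mathcal L_\theta$ acts on $x$, and $\mathcal G'_u$ is a nondegenerate Brownian generator acting on $x'$.

Choose $\beta'\in(\nu_\theta(\eta),\beta)$ and a smooth domain $\Omega\subset C_\theta(\eta)$ with eigenvalue below $\beta'$. Part (i) gives $\Phi(x)$ such that
$$(c_u\mathcal L_\theta+\beta')\Phi\ge c_u(\mathcal L_\theta+\beta')\Phi\ge c>0 .$$
If $\theta$ is a vertex there is no variable $x$, and we take $\Phi=1$, $\beta'=\beta/2$ and $\mathcal G'_u=\mathcal G_u$.

On the ball $|x'|\le1/\delta$, put $b=1-\delta^2|x'|^2$ and $\Psi=b^2$. Since $|\nabla b|^2=4\delta^2(1-b)$,
$$\mathcal G'_u\Psi\ge\delta^2\big(c(1-b)-Cb\big)\ge\delta^2\big(c/2-C'\Psi\big).$$
Fix $\delta$ so small that $(\mathcal G'_u+\beta-\beta')\Psi\ge c\delta^2/2$. For some $c_1>0$ we obtain
$$(\mathcal G_u+\beta)(\Phi\Psi)\ge c_1(\Phi+\Psi)\ge2c_1\sqrt{\Phi\Psi}.$$
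On the compact set $\{\Phi\Psi\ge s\}$ this gives $(\mathcal G_u+\beta)(\Phi\Psi-s)\ge2c_1\sqrt s-\beta s$, which is positive for small $s$. A cutoff as in (i) turns $\Phi\Psi-s$ into a profile.

Its carrier satisfies the inequalities in (5.6) for $\theta'\in\Theta_\theta$. Faces of a polytope are exposed, so there is $v\in W^\perp$ with $\langle\theta'-\theta,v\rangle>0$ for all the remaining $\theta'\ne\theta$. Translating the profile by a large multiple of $v$ gives the remaining inequalities. $\square$

**Proof of Theorem 5.1:** Only the lower bound remains. Fix $\kappa>0$, and let $\phi_\theta$ be given by Lemma 5.2(ii) with $\beta=(\eta_\theta+\kappa)/3$. Use the schedule
$$r_t=(t+t_0)^{1/3},\qquad h_\theta(t)=(\eta_\theta+\kappa)r_t,\qquad\phi_{\theta,t}=\phi_\theta .$$
The carriers are compact subsets of the sets (5.6), so (S2) holds with a constant $A$ independent of $t_0$. As $t_0\to\infty$, we have $b_t\to0$ and $\beta_{\theta,t}\to(\eta_\theta+\kappa)/3$, uniformly in $t$. Hence (S1) and (S3) hold for all large $t_0$, with fixed $A$ and $c_0$.

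Given $\epsilon$, take $t_0$ large enough for Proposition 5.1, and put $N=n-m$. This yields
$$\liminf_{n\to\infty}n^{-1/3}(\log p_n+nI)\ge-\gamma-\kappa-\epsilon A .$$
Let $\epsilon\to0$, and then $\kappa\to0$. $\square$

**Example 5.1.** Let $d=1$, $\Gamma=[0,\infty)$ and $0<I<\infty$. Assumptions B and C hold automatically. Let $\lambda_0<\dots<\lambda_k$ be the distinct tilts of the optimal actions, and let $\sigma_j^2$ be the largest tilted variance at $\lambda_j$. The cells are intervals, and (3.5) says that $\eta$ is the concave solution of
$$\eta_j\Big(\frac{\eta_j-\eta_{j-1}}{\lambda_j-\lambda_{j-1}}-\frac{\eta_{j+1}-\eta_j}{\lambda_{j+1}-\lambda_j}\Big)^2=\frac{3\pi^2\sigma_j^2}{2}\quad(0<j<k),\qquad\eta_0=\eta_k=0. \tag{5.7}$$
For three tilts this gives
$$\gamma=\Big(\frac{3\pi^2\sigma_1^2}{2}\Big)^{1/3}\Big(\frac{(\lambda_1-\lambda_0)(\lambda_2-\lambda_1)}{\lambda_2-\lambda_0}\Big)^{2/3}.$$

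**Example 5.2.** Let $\Gamma=[0,\infty)^2$. For distinct vectors $\lambda_u$ with positive coordinates, let $P_u$ be Gaussian with mean $-\lambda_u/|\lambda_u|^2$ and covariance $|\lambda_u|^{-2}\mathrm{Id}$. Then $y_u=0$, the tilt is $\lambda_u$, and $I_u=1/2$.

Take four tilts: the vertices of an equilateral triangle of circumradius $\ell$, and its center $\lambda_0$. The cell of $\lambda_0$ is an equilateral triangle of inradius $\gamma/\ell$. The principal eigenvalue of $-\Delta$ in such a triangle of inradius $r$ is $4\pi^2/(9r^2)$. Hence
$$\gamma=\Big(\frac{2\pi^2\ell^2}{3|\lambda_0|^2}\Big)^{1/3}.$$

We close this section with a bound that needs only the hypotheses of [16].

**Proposition 5.2** *Under Assumption A alone, $e^{-nI-Cn^{1/3}}\le p_n\le e^{-nI}$ for all large $n$.*

**Proof:** The upper bound follows from (3.1). For the lower bound, take $z_u$ as in Lemma 3.1, and $r>0$ such that the closed balls of radius $r$ about these points lie in $\Gamma^o$. Put $L=n^{1/3}$ and $s=JL/(rn)$. Apply (3.2) with $\mu_u=\lambda_u$, and consider the event
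$$|S^u_j-j((1-s)y_u+sz_u)|\le L\quad\text{for all $u$ and all }j\le n .$$
On this event $\prod_uL^u_{N_u}\ge e^{-nI-CL}$. Also $\overline X_n=(1-s)y+s(z+v)$, where $y\in\overline\Gamma$, $z\in\operatorname{conv}\{z_u\}$ and $|v|\le r$. Thus $\overline X_n\in\Gamma^o$.

To bound the tilted probability of the event, divide time into $O(L)$ blocks of length $\lceil L^2\rceil$. The $u$-th deviation moves in the subspace parallel to the affine hull of the support of $P_u$. It is nondegenerate there, and has drift $O(1)$ per block. By Donsker's theorem, from any starting point of norm at most $L/2$, it stays within $L$ and ends the block within $L/2$ with probability bounded below. The event therefore has tilted probability at least $e^{-CL}$. $\square$

## 6 Tilts in Convex Position

When $\gamma=0$, Theorem 5.1 leaves an error $o(n^{1/3})$. This section shows that the error is logarithmic, and sharpens that estimate in two cases.

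### 6.1 Polynomial Corrections

**Theorem 6.1** *Let Assumptions A and B hold. If $\Theta$ is in convex position, then $p_n\ge n^{-C}e^{-nI}$ for all large $n$. Otherwise $-\log p_n-nI$ lies between two positive multiples of $n^{1/3}$ for all large $n$.*

**Proof:** The second assertion follows from Theorem 4.1 and Proposition 5.2. For the first, $\eta=0$ and Assumption C is vacuous. Take the profiles of Lemma 5.2(ii) with $\beta=1$, and set
$$r_t^2=r_0^2+b\min(t,N-t),\qquad h_\theta(t)=\sum_{j=1}^tr_j^{-2}.$$
For small $b>0$, conditions (S1)–(S3) hold with constants independent of $r_0$ and $N$. Since $r_N=r_0$ and $h_\theta(N)=O(\log N)$, Proposition 5.1 gives the result. $\square$

For an open convex cone $D\subsetneq\mathbb R^d$ and a covariance matrix $\Sigma>0$, let $\alpha(D,\Sigma)>0$ be the degree of the positive homogeneous solution of $\operatorname{tr}(\Sigma\nabla^2H)=0$ in $D$ which vanishes on $\partial D$.

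**Theorem 6.2** *Let Assumptions A and B hold. Suppose that there are at least two optimal actions, and that their tilts $\lambda_u$ are distinct and in convex position. Suppose also that, for each optimal $u$, $y_u=0$ and $\langle\lambda_u,x\rangle\ge c|x|$ on $\Gamma$. Put*
$$D_u=\{x:\langle\lambda_v-\lambda_u,x\rangle>0\text{ for all optimal }v\ne u\},\qquad\alpha_u=\alpha(D_u,\Sigma_u).$$
*Then, with the maximum taken over the optimal actions,*
$$\log p_n=-nI-\Big(\frac d2+\max_u\alpha_u+o(1)\Big)\log n .$$

**Proof:** For the upper bound we use two known estimates. They concern a walk whose steps are centered, have covariance $\Sigma>0$, and have moments of all orders.

- Its exit time $\tau_x$ from $D$, starting at $x\in D$, satisfies $E\tau_x^{a/2}\le C_a(1+|x|^a)$ for $0<a<\alpha(D,\Sigma)$ (McConnell [10]; see also [4]).
- Its probability of lying in any given unit ball at time $n$ is at most $Cn^{-d/2}$ (Esseen [5]).

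Fix an optimal $u$, a number $M>d/2+\alpha_u$, and a vector $x_0$ with $\langle\lambda_v-\lambda_u,x_0\rangle\ge1$ for all optimal $v\ne u$. Use $u$ until the first time $\tau$ at which $S_\tau+(M\log n)x_0\notin D_u$. At that time $\langle\lambda_v-\lambda_u,S_\tau\rangle\le-M\log n$ for some optimal $v$. Use this $v$ from then on. By (3.1) and optional stopping,
$$\mathbb P\{\overline X_n\in\Gamma,\ \tau\le n\}\le E[\rho^{n-\tau}e^{\langle\lambda_v,S_\tau\rangle};\tau\le n]\le n^{-M}\rho^n .$$
After tilting by $\lambda_u$, the contribution of $\{\tau>n\}$ is at most
$$\rho^n\hat E[e^{-c|S_n|};\tau>n]\le\rho^n\big(n^{-M}+\hat{\mathbb P}\{\tau>n,\ |S_n|\le(M/c)\log n\}\big).$$
On the last event, both the first third of the walk and its time-reversed last third stay in $D_u-(M'\log n)x_0$, for some constant $M'$. These two events are independent, and each has probability at most $n^{-\alpha_u/2+o(1)}$. Given both thirds, the sum of the middle third must lie in a specified ball of radius $O(\log n)$. This has probability at most $n^{-d/2+o(1)}$. Maximizing over $u$ proves the upper bound.

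For the lower bound take $V=\mathbb R^d\times\{0\}$, identified with $\mathbb R^d$. Put $\zeta_u=(0,1)$ for optimal $u$, and treat the other actions as in Section 5. Then (R) holds, and $\mathcal G_u=\frac12\operatorname{tr}(\Sigma_u\nabla^2)$. Let
$$\mathcal G_u^\pm=\mathcal G_u\pm\tfrac12\langle x,\nabla\rangle,\qquad \varrho_u(x)=e^{-\langle x,\Sigma_u^{-1}x\rangle/2}.$$
The operator $-\mathcal G_u^-$ is symmetric with respect to the weight $\varrho_u$. The homogeneous harmonic function of $D_u$ is a Dirichlet eigenfunction of it, with eigenvalue $\alpha_u/2$.

Fix $\kappa>0$ and put $\beta_u=\alpha_u/2+\kappa$. By the Rayleigh principle, some smooth bounded domain in $D_u$ has eigenvalue below $\beta_u$. Lemma 5.2(i) gives a profile $\phi_u^-$, with carrier $Q_u\subset D_u$, such that $(\mathcal G_u^-+\beta_u)\phi_u^->0$ on $Q_u$. The profile $\phi_u^+=C\varrho_u\phi_u^-$ has the same carrier, and dominates $\phi_u^-$ on it for large $C$. Direct differentiation gives
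$$(\mathcal G_u^++\beta_u+d/2)\phi_u^+=C\varrho_u(\mathcal G_u^-+\beta_u)\phi_u^->0\quad\text{on }Q_u.$$

Let $r_0^2$ be an integer, and let $s$ be an integer within 2 of $(M\log N)^2$ such that $s+N-r_0^2$ is even. Set
$$r_t^2=\min(r_0^2+t,\ s+N-t),\qquad h_u(0)=0 .$$
Initially, and while $b_t=1$, use the profile $\phi_u^+$, with $\beta_{u,t}=\beta_u+d/2$. Afterwards $b_t=-1$, and we use $\phi_u^-$, with $\beta_{u,t}=\beta_u$. Then (S1) and (S3) hold.

The heights are at most $C\log r_t$ in the first phase. For large $N$, they are at most $C\log N\le2Cr_t/M$ in the second. Hence (S2) holds with a fixed $A$ once $M$ and $r_0$ are large, and $M$ can be chosen independently of $\epsilon$. Finally,
$$h_u(N)=(d/2+\alpha_u+2\kappa+o(1))\log N,\qquad r_N\sim M\log N .$$
Apply Proposition 5.1, let $\epsilon\to0$, and then let $\kappa\to0$. $\square$

**Example 6.1.** In the Gaussian family of Example 5.2, let the tilts be the vertices of a convex polygon whose smallest exterior angle is $\vartheta$. Each $D_u$ is a wedge whose opening is the exterior angle at $\lambda_u$. Therefore
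$$p_n=n^{-1-\pi/\vartheta+o(1)}e^{-n/2}.$$
Already with three sources, the exponent can be irrational and arbitrarily large.

### 6.2 A Unique Optimal Source

**Theorem 6.3** *Let Assumption A hold, and let $u=1$ be the only optimal action. Then, for all large $n$,*
$$c\,\mathbb P^1\{\overline X_n\in\Gamma\}\le p_n\le\mathbb P^1\{\overline X_n\in\Gamma\}.$$

**Proof:** Write $y=y_1$ and $s_n=\mathbb P^1\{\overline X_n\in\Gamma\}$. By Cramér's theorem, $s_n=e^{-nI+o(n)}$. Let $\mathbb Q_n$ be the law of $(X_1,\dots,X_n)$ under $\mathbb P^1$, conditioned on $\overline X_n\in\Gamma$.

We first use Csiszár's entropy argument [3]. The law $\mathbb Q_n$ is exchangeable, and its density with respect to $\hat P_1^{\otimes n}$ is at most $e^{-nI}/s_n=e^{o(n)}$. By superadditivity, for fixed $j$, the relative entropy of its first $j$ coordinates with respect to $\hat P_1^{\otimes j}$ tends to zero. The entropy inequality then gives
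$$\limsup_nE_{\mathbb Q_n}|S_j-jy|\le\inf_{b>0}b^{-1}\log\hat Ee^{b|S_j-jy|}=\hat E|S_j-jy|=O(\sqrt j).$$
Under $\mathbb Q_n$, the sequence $S_j/j$ is a reverse martingale. Apply the maximal inequality for $j\ge j_0$, with $j_0$ large, and Markov's inequality for $j<j_0$. For every $\epsilon>0$ we find $C$ such that, for large $n$,
$$\mathbb Q_n\{|S_j-jy|\le C+\epsilon j\text{ for all }j\le n\}\ge3/4. \tag{6.1}$$
The same holds with the samples in reverse order.

Choose $z_u$ as in Lemma 3.1 and $\delta>0$, with $\Lambda_u^*(z_u)\le I-\delta$ for $u\ne1$. Let the balls of radius $r$ about all the $z_u$ lie in $\Gamma^o$. In (3.2), take $\mu_1=\lambda_1$, and $x_u=z_u$ for $u\ne1$. Put $T=1+\max|\mu_u|$ and $\epsilon=\min(r/5,\delta/(2T))$. Take $C$ large enough for (6.1), and for (3.3) with each of the means $z_u$. Fix $m$ with $(J+2)C<\epsilon m$. Consider three independent events.

- $\mathcal E_1$: $|S^1_j-jz_1|\le C+\epsilon j$ for all $j\le m$. Its $\mathbb P^1$-probability is a positive constant.
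- $\mathcal E_2$: $|S^1_n-S^1_{n-j}-jy|\le C+\epsilon j$ for all $j\le n-m$, and $|S^1_n-S^1_m+my-nx|\le C+\epsilon m$ for some $x\in\overline\Gamma$ with $|x-y|\le2\epsilon$. This event depends only on samples $m+1,\dots,n$. By (6.1) and its reversal, its $\mathbb P^1$-probability is at least $s_n/2$.
- $\mathcal E_3$: (3.3) holds for all $u\ne1$. Its tilted probability is at least $2^{-J}$.

Suppose that all three occur, and put $j=n-N_1$. We show that $\overline X_n\in\Gamma^o$. If $N_1<m$, then $\overline X_n$ is within $2\epsilon$ of $\operatorname{conv}\{z_u\}$, which suffices. If $N_1\ge m$, adding the displayed inequalities gives
$$S_n=nx+(m+j)(z-y+v),\qquad z\in\operatorname{conv}\{z_u\},\quad|v|<3\epsilon .$$
Thus $\overline X_n$ is a convex combination of $x\in\overline\Gamma$ and $z+(x-y)+v\in\Gamma^o$, with positive weight on the latter. Again $\overline X_n\in\Gamma^o$.

On the same events,
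$$L^1_{n-j}\ge c\,L^1_n\,e^{jI-T\epsilon j},\qquad \prod_{u\ne1}L^u_{N_u}\ge c\,e^{-j(I-\delta)-T\epsilon j}.$$
By the choice of $\epsilon$, the product is at least $c^2L^1_n$. Hence (3.2) gives, for every policy,
$$\mathbb P^\pi\{\overline X_n\in\Gamma\}\ge c^2\,2^{-J}\,\mathbb P^1(\mathcal E_1)\,\mathbb P^1(\mathcal E_2)\ge c's_n .$$
The upper bound is immediate from the definition of $p_n$. $\square$

## 7 Controlled Hypothesis Testing

Consider the two-hypothesis problem of [16], Section 6. Under $H_i$, experiment $u$ produces an observation $Y$ with density $f_i(\cdot|u)$. For each $u$ the two laws are distinct and equivalent, and the prior probabilities $w_1,w_2$ are positive.

Let $P_u$ be the law of $X=\log(f_2(Y|u)/f_1(Y|u))$ under $H_1$, and take $\Gamma=[0,\infty)$. Then $y_u=0$, the rate $I_u$ is the Chernoff information of experiment $u$, and $\lambda_u\in(0,1)$ is its Chernoff parameter.

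**Theorem 7.1** *Under Assumption A, the smallest Bayes error probability achievable with $n$ adaptively chosen experiments is*
$$\exp\{-nI-\gamma n^{1/3}+o(n^{1/3})\},$$
*where $\gamma=\max_j\eta_j$ and $\eta$ is the concave solution of (5.7).*

**Proof:** For a fixed policy, the Bayes error is $E^\pi\min(w_1,w_2e^{S_n})$, computed under $H_1$. For every $\lambda\in[0,1]$,
$$\min(w_1,w_2)\mathbf 1\{s\ge0\}\le\min(w_1,w_2e^s)\le e^{\lambda s}.$$
Under $H_1$, a policy which sees the observations can be simulated by a randomized policy which sees only the $X_k$. The optimal error therefore lies between $\min(w_1,w_2)\,p_n$ and $\bar p_n$. Theorems 4.1 and 5.1 complete the proof. $\square$

## 8 Concluding Remarks

Several questions remain. If Assumption C fails, the controller can also vary the shape of the covariance inside a cell. Theorem 6.1 then gives the order of the second term, but we have not proved that its coefficient exists. For tilts in convex position, the exact power of $n$ was found only at sharp corners. Finally, all the results concern convex sets, and the non-convex problem raised in [16] is not addressed here.
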